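# The sample complexity of counterfactual harm in dose-response models

Claude

*Autonomous unpublished manuscript*

## Abstract

Richens, Beard and Thompson showed that objectives based on outcome statistics cannot avoid counterfactual harm under arbitrary distributional shifts. We determine how far this obstacle recedes when the causal mechanism is known and only the population can shift. In our setting each patient's response is a random baseline plus a random combination of known continuous functions of the dose. The coefficients are bounded, their joint law is arbitrary, and an agent runs an adaptive trial on $n$ patients who receive one dose each. For every such model we show that the minimax error in estimating harm, and the minimax regret of harm-averse dose selection, are determined up to constants by the least degree of a separating polynomial. Neither can decay faster than $1/\log n$. For a linear plus an exponential term the exact order is $(\log\log n/\log n)^{2/3}$, which is strictly faster than the causal model can be learned in Wasserstein distance. For $m\ge2$ exponentials with badly approximable rates it is $(\log\log n/\log n)^{1/m}$. For the spline basis used by Richens et al., the error does not tend to zero.

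## 1 Introduction

A treatment harms a patient when it leaves them worse off than a default treatment would have. Richens, Beard and Thompson [1] turned this idea into a quantity that an algorithm can penalize. They also proved a no-go theorem: under a mild condition on the utility, every factual objective becomes strictly harmful after some distributional shift [1, Theorem 4]. The shifts in their proof replace the causal mechanism by one with a separate noise variable for each action. Their application is far more structured, being a dose-response curve with three random coefficients. One might hope that this structure lets an agent learn harm from a trial.

For example, let doses range over $a\in[0,1]$, let $(Z_1,Z_2)$ be uniform on the unit circle, and consider two populations with responses

$$Y_a=a+(1+a^2)Z_1\qquad\text{and}\qquad Y_a=a+(1-a^2)Z_1+2aZ_2 .$$

The vector $(1-a^2,2a)$ has length $1+a^2$, so the populations have the same outcome distribution at every dose. In the first, no dose leaves anyone worse off than dose zero. In the second, the full dose harms about 35% of patients. Knowing that every response curve is quadratic is therefore not enough.

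If the curves are instead combinations of $1$, $a$ and $e^a$ with bounded coefficients, no such example exists. The outcome distributions then determine the whole law of the coefficients [2], and with it every counterfactual. This appears to be a way around the no-go theorem, and it raises three questions.

**Question 1** Which mechanisms allow harm to be learned from a trial?

**Question 2** How many patients does it take?

**Question 3** Is choosing a harm-averse dose easier than estimating harm, or than learning the causal model?

In section 2 we describe the models and the trial. In section 3 we define the separation degree of a dose. In section 4 we show that it determines both the minimax error and the minimax regret, and that accuracy $\varepsilon$ always requires at least $e^{c/\varepsilon}$ patients in the worst case. In section 5 we compute the exact order for several families. In the linear plus exponential model, accuracy $\varepsilon$ requires $\log n\asymp\varepsilon^{-3/2}\log(1/\varepsilon)$. Section 6 discusses earlier work, and the appendices contain the proofs.

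## 2 Preliminaries

We write $c,C$ for positive constants that may change from line to line, and $\asymp$ for equality up to such constants. A *form* is a homogeneous polynomial, $|\cdot|$ is the Euclidean norm, and $x_+=\max\{x,0\}$.

### 2.1 Dose-response models

**Definition 1 (Random-effects model).** A model consists of a nondegenerate compact interval of doses $\mathcal A$ and a continuous map $f:\mathcal A\to\mathbb R^m$. Put $\varphi(a)=(1,f(a))$. A patient with coefficients $\theta=(\theta_0,\dots,\theta_m)$ has outcome

$$Y_a=\theta\cdot\varphi(a)=\theta_0+\sum_{i=1}^m\theta_if_i(a)$$

at dose $a$. A *population* is any probability law $P$ for $\theta$ on the closed unit ball of $\mathbb R^{m+1}$.

This is a structural causal model with a known mechanism and exogenous noise $\theta$. A shift can change $P$ but not $f$. The dose-response model of [1, section 6] has a mechanism of this kind with $m=2$. It takes the coefficients to be independent Gaussians, whereas we leave their law unspecified.

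### 2.2 Harm and harm aversion

Fix a default dose $\bar a$ and a harm aversion $\lambda>0$, and let utility equal the outcome. The *contrast* of a dose $b$ is $\Delta(b)=\varphi(b)-\varphi(\bar a)$. The expected harm and the expected harm-penalized utility of [1], the latter measured relative to the default, are

$$H_P(b)=\mathbb E_P\big(-\theta\cdot\Delta(b)\big)_+,\qquad V_P(b)=\mathbb E_P[\theta\cdot\Delta(b)]-\lambda H_P(b).$$

### 2.3 Trial setup

The agent treats $n$ patients drawn independently from $P$. It gives each one dose from $\mathcal A$ and observes the outcome. Doses may be randomized and may depend on earlier observations.

The agent then reports an estimate $\hat H$, or selects a dose $\hat b$ from a compact *menu* $\mathcal B\subseteq\mathcal A$. The menu contains $\bar a$ and at least one dose with nonzero contrast. It may consist of just two doses, or of all of $\mathcal A$. The minimax error and regret are

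$$\mathrm{Err}_n=\inf\sup_P\ \mathbb E\sup_{b\in\mathcal B}|\hat H(b)-H_P(b)|,\qquad \mathrm{Reg}_n=\inf\sup_P\Big[\max_{b\in\mathcal B}V_P(b)-\mathbb E\,V_P(\hat b)\Big].$$

The infima range over all agents, including those that fit causal models and reason counterfactually.

## 3 Separation degree

Let $\mathbb S$ be the unit sphere in $\mathbb R^{m+1}$. A trial reveals projections of $\theta$ in the directions $u(a)=\varphi(a)/|\varphi(a)|$, which we call the *dose curve*. Harm depends on the projection in the direction $v(b)=\Delta(b)/|\Delta(b)|$. This direction has zero baseline coordinate, so it never lies on the dose curve. We measure how hard it is for a polynomial to tell the two apart.

**Definition 2 (Separation degree).** A *$\delta$-separator* for $v\in\mathbb S$ is a real form $p$ of even degree $k\ge2$ such that

$$\sup_{\mathbb S}|p|\le1,\qquad p(v)\ge\tfrac12,\qquad \sup_{a\in\mathcal A}|p(u(a))|\le\delta .$$

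Let $k(v,\delta)$ be the least degree of a $\delta$-separator, or $\infty$ if there is none. The *separation degree* of a dose $b$ with $\Delta(b)\ne0$ is $k_n(b)=k(v(b),1/n)$.

**Example 1.** For $f(a)=(a,a^2)$ and $\bar a=0$, the form $x_1^2-x_0x_2$ vanishes on the dose curve but not at $\Delta(b)=(0,b,b^2)$ when $b\neq0$. Lemma 1 in Appendix A turns it into a $0$-separator, so $k_n(b)$ stays bounded.

**Example 2.** In any model $|v(b)\cdot u(a)|\le1-c$, because the baseline coordinate of $u(a)$ is bounded below. An even power of $v(b)\cdot x$ is therefore a separator, and

$$k_n(b)\le C\log n\quad\text{uniformly in }b,\ \text{for } n\ge2. \tag{1}$$

## 4 Harm aversion requires exponentially large trials

Our main result reduces both statistical problems to Definition 2.

**Theorem 1 (Minimax error and regret).** For any model and menu, let

$$\varepsilon_n=\sup_{b\in\mathcal B:\ \Delta(b)\neq0}\frac{|\Delta(b)|}{k_n(b)}.$$

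Then $\mathrm{Err}_n\asymp\mathrm{Reg}_n\asymp\varepsilon_n$ for all $n\ge n_0$. The constants and $n_0$ depend only on the model and $\lambda$. A non-adaptive trial attains both upper bounds. (Proof: see Appendices B and C.)

For the lower bound, we convert a separator of degree $k$ into two populations whose harms differ by order $1/k$ and whose outcome distributions nearly agree at every dose. For the upper bound, we show that any such pair of populations yields a separator.

Choosing a good dose is thus as hard as estimating harm, and adaptive dosing gains at most a constant factor in accuracy. The theorem also answers Question 1 and limits every possible answer to Question 2.

**Corollary 1.** In every model:

1. The outcome distributions at all doses determine $H_P(b)$ for every population if and only if every form that vanishes on $\varphi(\mathcal A)$ also vanishes at $\Delta(b)$.
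2. For every menu, $\mathrm{Err}_n$ and $\mathrm{Reg}_n$ are at least $c/\log n$ for large $n$.

(Proof: see Appendix C.)

By comparison, the average treatment effect can be estimated with error $O(n^{-1/2})$ in all of these models.

## 5 Illustration: common dose-response shapes

Call $\alpha\in\mathbb R^m$ *badly approximable* if $|\nu\cdot\alpha|\ge c|\nu|^{1-m}$ for all nonzero $\nu\in\mathbb Z^m$. An example is $\alpha_i=2^{(i-1)/m}$: here $\nu\cdot\alpha$ is a nonzero algebraic integer whose conjugates are $O(|\nu|)$.

**Theorem 2 (Exact rates).** For any fixed dose interval, default, menu and $\lambda>0$, both $\mathrm{Err}_n$ and $\mathrm{Reg}_n$ have the following order as $n\to\infty$.

| | Dose-response terms $f(a)$ | Order |
|---|---|---|
| (a) | one non-constant term | $1/\log n$ |
| (b) | $(a,e^a)$ | $(\log\log n/\log n)^{2/3}$ |
| (c) | $(e^{\alpha_1a},\dots,e^{\alpha_ma})$, with $m\ge2$ and $\alpha$ badly approximable | $(\log\log n/\log n)^{1/m}$ |
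| (d) | $(a,g(a))$, where $g$ has finitely many polynomial pieces, each of degree at least 2 | $1$ |

In case (d), harm is not identified at any dose $b\ne\bar a$. (Proof: see Appendices D–F.)

Relabelling the doses does not change these rates. Nor does choosing another basis for the span of $1,f_1,\dots,f_m$. That replaces the unit ball by an ellipsoid lying between two balls, and error and regret scale linearly with the radius. Case (b) therefore also covers $(a,e^{\alpha a})$ for every $\alpha\ne0$, and $(a,\log(a+a_0))$ when $a+a_0>0$ on $\mathcal A$.

**Example 3: the Aripiprazole model.** The spline in [1] has knots at 0, 10 and 30 mg/day. On $[0,30]$ it has two cubic pieces, with leading coefficients $1/900$ and $-1/1800$, so it falls under case (d). Moreover, fix a dose $b\neq0$ and any nondegenerate Gaussian law for the three coefficients. There is another law with exactly the same Gaussian outcome distribution at every dose in $[0,30]$ and a different harm at $b$ (Appendix D). The harm computed from this model thus depends on an assumption that no trial of the kind in section 2.3 can verify.

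The exponent $2/3$ in case (b) is not the one that counting polynomials suggests. Such a count gives $1/2$, and it does limit recovery of the whole causal model.

**Proposition 1 (The causal model is harder to learn).** For $f(a)=(a,e^a)$ and large $n$, every agent that estimates $P$ has worst-case expected 1-Wasserstein error at least $c(\log\log n/\log n)^{1/2}$. (Proof: see Appendix E.)

The intuition for the gap comes from complex doses. Let $\beta=(e^b-e^{\bar a})/(b-\bar a)$. At the complex solutions of $e^a=\beta a$, the continued dose curve approaches the direction $v(b)$. A form that is very small at the real doses must nearly vanish at many of these points, and a separator of degree $k$ can afford only about $\sqrt k$ of them. So in this model an agent can become harm-averse at a strictly better rate than it can learn the population, which completes our answer to Question 3.

## 6 Related work

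Without structural assumptions, harm is only partially identified. Bounds and decision rules for that setting appear in [3, 4, 5, 6]. We study the intermediate case in which the mechanism is known and the population is not.

A set of projections determines every compactly supported law exactly when no nonzero form vanishes on its directions [7, 8]. Gaillac and Gautier [2] give the corresponding criterion for random coefficient models, including algebraically independent functions of one regressor. The failure for quadratic terms is also known [2, 9]. Part 1 of Corollary 1 is the version of this criterion for one contrast. These results give no rates.

Logarithmic rates for the coefficient density are known when the regressors fill an interval or a box [10, 11]. A recent preprint [12] constructs laws at distance of order $1/k$ whose projections, away from one direction, agree to within $2^{-k}$. Case (a) is the counterpart of these results for harm. When $m\ge2$, the regressors in Theorem 2 lie on a curve and the rates of [10, 11] do not apply. To our knowledge, Theorem 1 and the rates (b) and (c) are new.

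Coman and Poletsky [13, 14] showed that a normalized polynomial of degree $k$ can be as small as $\exp(-\Theta(k^2\log k))$, and no smaller, on a piece of $(a,e^a)$, or of $(e^a,e^{\alpha a})$ for Diophantine $\alpha$. Proposition 1 uses their dimension count, and the coefficient bound in case (c) is a crude form of their estimate. A separator must in addition be nearly maximal at a prescribed direction. For $(a,e^a)$ we show that this changes $k^2\log k$ to $k^{3/2}\log k$.

Several other ideas are borrowed. The link between minimax risk and a modulus of continuity goes back to Donoho and Liu [15]; see also [16]. Polynomial approximation of $|x|$ was used for functional estimation in [17, 18]. Minimum-distance fitting of random coefficients is due to Beran and Millar [19].

## 7 Conclusion

Knowing the dose-response mechanism can make harm identifiable, but it cannot make harm learnable at a polynomial rate over all bounded populations. The separation degree gives the cost for every model in Definition 1.

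These results are worst-case. They allow arbitrary dependence between a patient's baseline and their response to treatment, and one observation per patient. Parametric or independence assumptions, or repeated measurements on a patient, lead to different problems. Our constants depend on the model, and we make no claim about the running time of the estimator.

# Appendices

## A

In this appendix we give two tools for building separators.

**Lemma 1.** Let $p$ be a form or an even polynomial, with complex coefficients allowed, of degree at most $k$, where $k\ge1$. Suppose $|p|\le1$ on $\mathbb S$, $|p(v)|\ge\gamma>0$, and $|p|\le\delta$ on the dose curve. Then $k(v,j\delta^2)\le2jk$ for $j=\lceil\gamma^{-2}\rceil$. In particular,

$$k(v,\delta^2)\le64\,k(v,\delta)\qquad(\delta\le1/8). \tag{2}$$

*Proof.* The real even polynomial $1-(1-|p|^2)^j$ takes values in $[0,1]$ on $\mathbb S$. It is at least $1-e^{-1}$ at $v$ and at most $j\delta^2$ on the curve. Multiplying its terms by powers of $|x|^2$ makes it a form of degree $2jk$ without changing it on $\mathbb S$. For (2), apply this twice with $j=4$ and note that $64\delta^4\le\delta^2$. ∎

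**Lemma 2.** Fix $v\in\mathbb S$ with $v_0=0$, a neighbourhood of $v$ in $\mathbb S$, and $C\ge1$. There is a constant $C'$ with the following property. Let $R\ge1$ be an integer, and let $p$ be a complex form of degree at most $CR$ such that:

1. $|p(v)|=1$ and $|p|\le e^{CR}$ on $\mathbb S$.
2. On the neighbourhood, $|p(u)|\le C\exp\big(g\cdot(u-v)+CR|u-v|^2\big)$ for some real vector $g$ with $|g|\le CR$.
3. $|p|\le\delta\le1/C'$ on the dose curve.

Then $k(v,\delta)\le C'R$.

*Proof.* Since $v\cdot(u-v)=-|u-v|^2/2$, we may enlarge $C$ and assume $g\perp v$. Put $\ell(x)=(v-g/R)\cdot x$. For a large constant integer $L$, let

$$\tilde p(x)=p(x)\,\ell(x)^R\,(v\cdot x)^{LR}.$$

On a small fixed cap around $v$ we have $0\le\ell(u)\le e^{-g\cdot u/R}$ and $0\le v\cdot u\le e^{-|u-v|^2/2}$. Hence $|\tilde p|\le C$ on this cap, and by homogeneity on the opposite cap.

Outside the two caps, and on the dose curve, $|v\cdot u|\le1-c$. There $|\ell^R(v\cdot u)^{LR}|\le e^{-CR}$ once $L$ is large. Now apply Lemma 1 to $\tilde p/C$. ∎

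We also use the following bound for $\operatorname{sinc}x=\sin x/x$:

$$\operatorname{sinc}^2x\le(1+x^2/3)^{-1}\qquad(x\in\mathbb R). \tag{3}$$

It says that $\sin^{-2}x-x^{-2}\ge1/3$. For $|x|<\pi$ this follows from the power series of the left side, whose coefficients are nonnegative. For $|x|\ge\pi$ it is immediate.

## B

In this appendix we prove the lower bounds in Theorem 1.

**Lemma 3.** Let $p$ be a $\delta$-separator of degree $k$ for any $v\in\mathbb S$. There are populations $P_0,P_1$, both symmetric about the origin, such that

$$\mathbb E_{P_1}|v\cdot\theta|-\mathbb E_{P_0}|v\cdot\theta|\ge c/k .$$

At every dose, their outcome laws are within $C\sqrt k\,\delta$ in total variation. The constants depend only on $m$.

*Proof.* We construct the difference of the populations through its Fourier transform.

*A cutoff.* Let $\rho(t)=\mathbb E(2Z/k-1)_+$, where $Z\sim\mathrm{Bin}(k,\sin^2t)$. This is an even trigonometric polynomial of degree at most $2k$, and

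$$\rho'(t)=2\sin(2t)\Pr\big[\mathrm{Bin}(k-1,\sin^2t)\ge k/2\big].$$

Put $\mu(t)=\min\{1,2|t|\}$. Jensen's inequality and a union bound on the binomial tails give

$$(2\sin^2t-1)_+\le\rho(t)\le\mu(t)^{k+2},\qquad|\rho'(t)|\le2\mu(t)^{k+1}. \tag{4}$$

*The signed density.* Use orthonormal coordinates $\xi=(s,\eta)\in\mathbb R\times\mathbb R^m$, with $s$ along $v$. Define

$$\hat\sigma(\xi)=\frac{p(\xi)}{s^k}\,\rho(s/k)\operatorname{sinc}^2(s/k)\prod_{i=1}^m\operatorname{sinc}^k(4\eta_i/k)\operatorname{sinc}^2\eta_i .$$

By (4) the singularity at $s=0$ is removable. So $\hat\sigma$ is entire, of exponential type at most 6 in each variable. On real arguments it is real and even, and $\hat\sigma(0)=0$.

We have $\mu(s/k)^2|\xi|^2/s^2\le1+4|\eta|^2/k^2$. Together with (3) this gives

$$\mu(s/k)^k\,\frac{|\xi|^k}{|s|^k}\prod_i\operatorname{sinc}^k(4\eta_i/k)\le1, \tag{5}$$

and therefore

$$|\hat\sigma(\xi)|\le|p(\xi/|\xi|)|\operatorname{sinc}^2(s/k)\prod_i\operatorname{sinc}^2\eta_i . \tag{6}$$

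Thus $\hat\sigma\in L^1\cap L^2$. By the Paley–Wiener theorem it is the Fourier transform of a bounded, real, even function $\sigma$ supported in $[-6,6]^{m+1}$, with $\int\sigma=0$.

*Total mass.* Bernstein's inequality on great circles and Euler's identity give $|\nabla p(\xi)|\le2k|\xi|^{k-1}$. Using Euler's identity again,

$$|\partial_s(p/s^k)|=\frac{|\eta\cdot\nabla_\eta p|}{|s|^{k+1}}\le\frac{2k|\eta|}{s^2}\,\frac{|\xi|^k}{|s|^k}.$$

Combine this with (4), (5) and $\mu(s/k)^2\le4s^2/k^2$ to obtain

$$|\partial_s\hat\sigma|\le\frac Ck\,\frac{1+|\eta|}{(1+|s|/k)^2}\prod_i\operatorname{sinc}^2\eta_i .$$

Hence $\|\hat\sigma\|_2^2+k^2\|\partial_s\hat\sigma\|_2^2\le Ck$. Write $x=v\cdot\theta$. By Cauchy–Schwarz and Plancherel,

$$\|\sigma\|_1^2\le\int(1+k^2x^2)\sigma^2\,d\theta\int_{[-6,6]^{m+1}}\frac{d\theta}{1+k^2x^2}\le C .$$

*The gap.* From $|x|=\pi^{-1}\int_{\mathbb R}(1-\cos sx)s^{-2}\,ds$ and (4),

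$$\int|x|\,\sigma\,d\theta=-\frac{p(v)}{\pi k}\int_{\mathbb R}\frac{\rho(t)\operatorname{sinc}^2t}{t^2}\,dt\le-\frac ck .$$

*The observed projections.* The projection of $\sigma$ in direction $u(a)$ has Fourier transform $t\mapsto\hat\sigma(tu(a))$. By (6) its modulus is at most $\delta\min\{1,Ck^2/t^2\}$. So the projection has $L^2$ norm at most $C\sqrt k\,\delta$. It is supported in a fixed interval, so its $L^1$ norm satisfies a bound of the same form.

Finally, divide the positive and negative parts of $\sigma$ by a common constant so that their equal masses are at most 1. Put the remaining mass of each at the origin, and shrink space by the factor $6\sqrt{m+1}$. This gives $P_0$ and $P_1$ respectively. ∎

**Estimation.** Fix $b\in\mathcal B$ with nonzero contrast and let $v=v(b)$. By (1) and (2) there is an $n^{-2}$-separator of degree $k\le64k_n(b)\le C\log n$. Take $P_0,P_1$ from Lemma 3. By their symmetry,

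$$g:=H_{P_1}(b)-H_{P_0}(b)\ge c\,|\Delta(b)|/k_n(b).$$

Couple the two trials one patient at a time. For any adaptive agent, the laws of the full transcripts are within $Cn\sqrt k\,n^{-2}\le1/2$ in total variation when $n$ is large. The errors of any estimate under $P_0$ and $P_1$ sum to at least $g$. Hence $\mathrm{Err}_n\ge g/4$.

**Regret.** Let $\bar P=(P_0+P_1)/2$ and $\vartheta=-\mathbb E_{\bar P}[\theta\,\mathbf 1\{\theta\cdot v<0\}]$, a point of the unit ball. For every dose $a$,

$$\vartheta\cdot\Delta(a)\le H_{\bar P}(a),$$

with equality at $a=b$. Let $Q_i$ be the mixture of $P_i$, with weight $1/(1+\lambda)$, and the point mass at $\vartheta$. Since $P_i$ has mean zero,

$$(1+\lambda)V_{Q_i}(a)=\lambda\,\vartheta\cdot\Delta(a)-\lambda H_{P_i}(a)-\lambda^2\big(-\vartheta\cdot\Delta(a)\big)_+ .$$

It follows that $V_{Q_0}(a)+V_{Q_1}(a)\le0$ for every $a$. Also $V_{Q_1}(\bar a)=0$ and $V_{Q_0}(b)=g'$, where $g'=\lambda g/(2+2\lambda)$. So the regrets of any menu dose under $Q_0$ and $Q_1$ sum to at least $g'$. The transcripts are again within $1/2$ in total variation, and $\mathrm{Reg}_n\ge g'/4$.

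Taking the supremum over $b$ proves both lower bounds. ∎

## C

In this appendix we prove the upper bounds in Theorem 1, and then Corollary 1.

**Test functions.** For each even $k\ge2$ there is an even polynomial $J_k$ of degree at most $k$ such that, on $[-1,1]$,

$$|J_k|\le1,\qquad|J_k'|\le1,\qquad\big|J_k(x)-|x|\big|\le C/k. \tag{7}$$

To obtain it, take a Jackson kernel: an even, nonnegative trigonometric polynomial of degree below $k$, with integral 1 and first absolute moment $O(1/k)$. Its convolution with $\operatorname{sign}(\cos t)$ is an odd polynomial in $x=\cos t$. This polynomial is bounded by 1 and is within $C/k$ of $\operatorname{sign}x$ in $L^1[-1,1]$. Let $J_k$ be its integral from 0.

**The trial.** Choose an even $K\le C\log n$ that bounds all the $k_n(b)$. The functions $a\mapsto q(u(a))$, for polynomials $q$ of degree at most $K$, form a space of dimension $N\le(K+1)^{m+1}$. Choose doses $a_1,\dots,a_N$ that maximize the absolute determinant of a basis evaluated at $N$ doses. By Cramer's rule,

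$$\sup_a|q(u(a))|\le N\max_i|q(u(a_i))|. \tag{8}$$

Give each $a_i$ to $\lfloor n/N\rfloor$ patients. For $J\in\{x,J_2,J_4,\dots,J_K\}$, define the polynomial $F_{P,J}(u)=\mathbb E_PJ(u\cdot\theta)$. The sample mean of $J(Y/|\varphi(a_i)|)$ is unbiased for $F_{P,J}(u(a_i))$. By Hoeffding's inequality, for large $n$ all these means are within $n^{-2/5}$ of their expectations with probability at least $1-1/n$. We work on this event.

Choose a population $\hat P$ whose largest discrepancy from the sample means is within $n^{-2/5}$ of the smallest possible. It can be chosen measurably from a countable weakly dense set. By (8), for every test function $J$ and large $n$,

$$\sup_a\big|F_{\hat P,J}(u(a))-F_{P,J}(u(a))\big|\le3Nn^{-2/5}\le n^{-1/3}. \tag{9}$$

**Error at a contrast.** Fix $b$ with nonzero contrast and let $v=v(b)$. This unit vector lies in the span of the dose curve. So (9) with $J=x$ gives $|\mathbb E_{\hat P}[v\cdot\theta]-\mathbb E_P[v\cdot\theta]|\le Cn^{-1/3}$.

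Next take an even $k$ with $2\le k\le K$, and put $F=F_{\hat P,J_k}-F_{P,J_k}$. We claim that

$$|F(v)|>1/k\quad\Longrightarrow\quad k_n(b)\le6400k. \tag{10}$$

Suppose $|F(v)|>1/k$. By (7), $F$ is even and 2-Lipschitz on $\mathbb S$. If $\psi\in[0,\pi/2]$ is the angle between $u$ and the nearer of $\pm v$, then

$$|F(u)|\le|F(v)|+2\psi\le|F(v)|\,(1+\pi k\sin\psi).$$

Let $q(u)=U_k(u\cdot v)/(k+1)$, where $U_k$ is the Chebyshev polynomial of the second kind. Then $q$ is even, $q(v)=1$, and $|q(u)|\le\min\{1,1/(k\sin\psi)\}$.

The even polynomial $Fq/(5F(v))$ therefore has degree at most $2k$ and is bounded by 1 on $\mathbb S$. It equals $1/5$ at $v$, and by (9) its modulus is at most $kn^{-1/3}/5$ on the curve. Lemma 1 gives $k(v,k^2n^{-2/3})\le100k$. For large $n$ we have $K^2n^{-2/3}\le n^{-1/2}$, so (2) proves (10).

If $k_n(b)>12800$, let $k$ be the largest even integer strictly below $k_n(b)/6400$. Then $|F(v)|\le1/k$, and (7) gives

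$$\big|\,\mathbb E_{\hat P}|v\cdot\theta|-\mathbb E_P|v\cdot\theta|\,\big|\le C/k_n(b).$$

If $k_n(b)\le12800$, this inequality is trivial.

Now $H_P(b)=\tfrac12|\Delta(b)|\,\mathbb E_P[\,|v\cdot\theta|-v\cdot\theta\,]$. Using (1) to absorb the term $Cn^{-1/3}$, we find that $H_{\hat P}$ and $V_{\hat P}$ are within $C\varepsilon_n$ of $H_P$ and $V_P$ throughout the menu. The agent reports $H_{\hat P}$ and selects a maximizer of $V_{\hat P}$ on $\mathcal B$. The exceptional event contributes at most $C\max_{\mathcal B}|\Delta|/n\le C\varepsilon_n$. This completes the proof of Theorem 1. ∎

**Proof of Corollary 1.** Part 2 follows from Theorem 1 and (1). In part 1 we may assume $\Delta(b)\ne0$. If a form vanishes on the curve but not at $v(b)$, Lemmas 1 and 3 with $\delta=0$ give two populations with identical outcome laws and different harms.

If there is no such form, then $k_n(b)\to\infty$. Otherwise a sequence of $1/n$-separators of one fixed degree would have a subsequence converging to a $0$-separator. Theorem 1 for the menu $\{\bar a,b\}$ now gives a consistent estimator, so the outcome laws determine $H_P(b)$. ∎

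## D

In this appendix we prove cases (a), (d) and (c) of Theorem 2. By Theorem 1, it suffices to bound $k_n(b)$ from below uniformly in $b$, and from above for one fixed $b$ in the menu.

**Case (a).** Here $v=(0,\pm1)$ and $f(\mathcal A)$ is a nondegenerate interval. If $p$ is a $\delta$-separator of degree $k$, then $p(1,x)$ is bounded by $C^k\delta$ on this interval and has leading coefficient $p(v)\ge1/2$. Chebyshev's bound on leading coefficients gives $1/2\le C^k\delta$. Hence $k_n(b)\ge c\log n$, which matches (1).

**Case (d).** Suppose a piece of $g$ is a polynomial $g_i$ of degree $d\ge2$. The form $x_0^dg_i(x_1/x_0)-x_0^{d-1}x_2$ vanishes on that piece of the curve. At $v(b)$ it is a nonzero multiple of $v_1^d$, and $v_1\ne0$ for $b\ne\bar a$. The product over all pieces vanishes on the whole curve but not at $v(b)$. By Lemma 1, $k(v(b),0)<\infty$, and the claims follow from Theorem 1 and Corollary 1.

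For Example 3, take the function $\sigma$ that Lemma 3 builds from a $0$-separator. It is bounded and compactly supported, so adding a small multiple of it to a nondegenerate Gaussian density gives another density. This leaves every observed projection unchanged and changes the harm at $b$.

**Case (c), lower bound on the degree.** Let $p$ be a $\delta$-separator of degree $k$. Then

$$p(\varphi(a))=\sum_\nu c_\nu e^{(\nu\cdot\alpha)a}$$

has $N=\binom{k+m}{m}$ terms, and its modulus on $\mathcal A$ is at most $C^k\delta$. The exponents $\nu\cdot\alpha$ are $O(k)$ and are at least $ck^{1-m}$ apart.

Evaluate this sum at $N$ doses with spacing $\tau=|\mathcal A|/N$. This gives a Vandermonde system whose nodes $e^{(\nu\cdot\alpha)\tau}$ lie in $[c,C]$ and are at least $ck^{1-m}/N$ apart. The absolute coefficients of each Lagrange polynomial for these nodes sum to at most $(Ck^{m-1}N)^N$. Solving the system yields

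$$\tfrac12\le p(v)\le\sum_\nu|c_\nu|\le\delta\exp(Ck^m\log k).$$

Hence $k_n(b)\ge c(\log n/\log\log n)^{1/m}$ for every $b$.

**Case (c), upper bound on the degree.** We approximate one monomial on the curve by monomials of much lower degree. For a large integer $r$, let

$$B_r=\{x\in\mathbb R^m:\ |x|\le r,\ |x\cdot\alpha|\le r^{1-m}\}.$$

This symmetric convex body has volume at least $c$. Since $\alpha$ is badly approximable, $tB_r$ contains a nonzero integer vector only if $t^m\ge c$. Minkowski's second theorem bounds the product of the successive minima by $2^m/\operatorname{vol}B_r$, so all the minima are bounded. Rounding coordinates with respect to $m$ independent integer vectors in $CB_r$ then shows that $\mathbb Z^m+C_1B_r=\mathbb R^m$ for a constant $C_1$.

Put $h=4C_1r^{1-m}$ and $N=r^m$. The vectors $\alpha$ and $(1,\dots,1)$ are linearly independent. So for each $j=\pm1,\dots,\pm N$ there is a point $x$ with $|x|\le Cr$, $x\cdot\alpha=jh$ and $\sum_ix_i=-(1+C_1\sqrt m)r$. Rounding it gives $\nu_j\in\mathbb Z^m$ with

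$$|\nu_j|\le Cr,\qquad|\omega_j-jh|\le h/4,\qquad s_j\ge r,$$

where $\omega_j=\nu_j\cdot\alpha$ and $s_j=-\sum_i\nu_{j,i}$.

Let $\ell_j=\prod_{i\ne j}\omega_i/(\omega_i-\omega_j)$ be the Lagrange weights for evaluation at 0. Then

$$|\ell_j|\le\prod_{i\ne0,j}\frac{|i|+1/4}{|i-j|-1/2}\le N^C\frac{N!^2}{(N-j)!\,(N+j)!}\le N^C .$$

Apply the interpolation remainder formula to $\omega\mapsto e^{\omega a}$. Since $\prod_j|\omega_j|\le(5h/4)^{2N}(2N)!$, for $a\in\mathcal A$ we get

$$\Big|1-\sum_j\ell_je^{\omega_ja}\Big|\le e^{Cr}(Ch)^{2N}\le\exp(-cr^m\log r). \tag{11}$$

Fix $b\ne\bar a$. The coordinates $v_1,\dots,v_m$ of $v=v(b)$ are all nonzero. Choose an integer $R\asymp r$ with $R\ge\max_j|\nu_j|$, and define

$$p(x)=\prod_{i=1}^m\Big(\frac{x_i}{v_i}\Big)^R\ \Big(1-\sum_j\ell_j\,x_0^{s_j}\prod_{i=1}^mx_i^{\nu_{j,i}}\Big).$$

This is a form of degree $mR$, with $p(v)=1$ and $|p|\le e^{Cr}$ on $\mathbb S$. On a small fixed neighbourhood of $v$, the sum has modulus at most $N^CC^r|x_0|^r\le1$. The logarithm of the prefactor there is $R$ times a smooth function that vanishes at $v$. So condition 2 of Lemma 2 holds by Taylor's theorem.

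By (11), $|p|\le\exp(-cr^m\log r)$ on the curve. Lemma 2 gives $k(v,\exp(-cr^m\log r))\le Cr$. Hence $k_n(b)\le C(\log n/\log\log n)^{1/m}$. ∎

## E

In this appendix we bound the separation degree from below for $f(a)=(a,e^a)$, and prove Proposition 1.

Write $v=v(b)=(0,v_1,v_2)$. Separators are even, so we may assume $v_1>0$. By the mean value theorem, $\beta=v_2/v_1$ lies in $\exp(\mathcal A)$. All constants in this appendix are uniform in $b$.

**Lemma 4.** For all large even $k$, a $\delta$-separator of degree $k$ for $v$ has $\delta\ge\exp(-Ck^{3/2}\log k)$.

Multiplying by $|x|^2$ raises the degree of a separator. The lemma therefore implies $k_n(b)\ge c(\log n/\log\log n)^{2/3}$ for large $n$.

*Proof.* Let $p$ be such a separator and put $F(a)=p(1,a,e^a)$. The coefficients of $p$ are at most $C^k$, because $p$ is bounded on $\mathbb S$. Hence

$$|F(a)|\le e^{Ck(1+|a|)}\quad(a\in\mathbb C), \tag{12}$$

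while $|F|\le C^k\delta$ on $\mathcal A$. Put $R=L\sqrt k$, with a large constant $L$ to be chosen. Take $k$ large enough that $R\le k$.

*Step 1: smallness spreads to complex doses.* Let $T$ be the Taylor polynomial of $F$ at 0 with $N$ terms. The Chebyshev growth bound gives $|T(a)|\le(C_2R)^N\sup_{\mathcal A}|T|$ for $|a|\le R$. Put $C_3=2\max\{1,C_2\max_{\mathcal A}|a|\}$. Cauchy's estimates on the circle of radius $C_3R$ give

$$|F(a)-T(a)|\le2e^{CkR}\big(|a|/(C_3R)\big)^N\qquad(|a|\le R).$$

Using this first on $\mathcal A$ and then on the disc, we obtain

$$\sup_{|a|\le R}|F(a)|\le(C_2R)^NC^k\delta+4e^{CkR}2^{-N}.$$

Take $N$ of order $kR$ with a large enough constant. Then either $\delta\ge\exp(-CkR\log R)$, which proves the lemma, or

$$|F(a)|\le e^{-kR}\qquad(|a|\le R). \tag{13}$$

We show that (13) is impossible.

*Step 2: approximate zeros near $v$.* By Rouché's theorem, the equation $e^a=\beta a$ has solutions

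$$a_j=\log(2\pi j\beta)-i(2\pi j+\pi/2)+o(1)\qquad(j\to\infty).$$

Keep those with $R/2\le|a_j|\le R$. Their number is of order $R$. The points $z_j=v_1/a_j$ satisfy $\operatorname{Im}z_j\asymp|z_j|\asymp1/R$ and are at least $c/R^2$ apart.

Define $h(z)=p(z,v_1,v_2)/(1-iz)^k$. It has modulus at most 1 on the real line, and hence on the upper half-plane. Since $p(z_j,v_1,v_2)=z_j^kF(a_j)$, (13) gives $|h(z_j)|\le e^{-kR}$.

The function $h$ is a polynomial of degree at most $k$ in $(1+iz)/(1-iz)$. Bernstein's inequality gives $|h'|\le2k$ on the closed upper half-plane. As $h(0)\ge1/2$, it follows that $|h(iy)|\ge1/4$ at $y=1/(8k)$.

*Step 3: there are too many zeros.* Let $B(z)=\prod_j(z-z_j)/(z-\bar z_j)$, and let $B_j$ be this product without factor $j$. The function $h_1=\sum_jh(z_j)B_j/B_j(z_j)$ agrees with $h$ at every $z_j$. For large $k$, on the upper half-plane,

$$|h_1|\le(CR)^{CR}e^{-kR}\le1/8 .$$

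The maximum principle gives $|h-h_1|\le\tfrac98|B|$, so $|B(iy)|\ge1/9$. However, each factor satisfies

$$\Big|\frac{iy-z_j}{iy-\bar z_j}\Big|^2=1-\frac{4y\operatorname{Im}z_j}{|iy-\bar z_j|^2}\le1-\frac{cR}{k}.$$

Thus $|B(iy)|\le e^{-cR^2/k}=e^{-cL^2}$, with $c$ independent of $L$. For large $L$ this is a contradiction. ∎

**Proof of Proposition 1.** For even $k$, counting dimensions gives a nonzero real form $p$ of degree $k$ such that $p(1,a,e^a)$ vanishes at 0 to order at least $\binom{k+2}{2}-1\ge k^2/2$. Scale it so that $\max_{\mathbb S}|p|=p(v')=1$ for some $v'\in\mathbb S$. By (12) and the Schwarz lemma on $|a|\le k$, its modulus on the curve is at most

$$e^{Ck^2}(C/k)^{k^2/2}\le\exp(-ck^2\log k).$$

So $p$ is an $n^{-2}$-separator for $v'$ for some $k\asymp(\log n/\log\log n)^{1/2}$. The function $\theta\mapsto|v'\cdot\theta|$ is 1-Lipschitz, so the populations of Lemma 3 are at Wasserstein distance at least $c/k$. The two-point argument of Appendix B finishes the proof. ∎

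## F

In this appendix we construct separators that match Lemma 4. Fix $b\neq\bar a$, and keep $v$ and $\beta$ from Appendix E.

**Lemma 5.** For all large integers $r$, $\ k\big(v,\exp(-cr^3\log r)\big)\le Cr^2$.

This gives $k_n(b)\le C(\log n/\log\log n)^{2/3}$ and completes case (b) of Theorem 2.

*Proof.* We use coordinates $z=x_0/x_1$ and $e^t=x_2/(\beta x_1)$. In them, $v$ is the point $t=z=0$, and a complex dose $a$ has $z=1/a$ and $e^t=e^a/(\beta a)$. We first write down an analytic function that vanishes on a large piece of the complex curve. We then turn it into a polynomial in $e^{\pm t}$ and $z$. Put $D=r^3$ and $J=2r^2$.

*Step 1: an equation for the curve.* Let $E(\zeta)=e^\zeta/\beta-\zeta$, and let $\Sigma$ be the square $|\operatorname{Re}\zeta|,|\operatorname{Im}\zeta|\le2\pi r$. For large $r$ we have $|E|\ge6r$ on its boundary. Indeed $|\operatorname{Im}E|=2\pi r$ on the horizontal sides, and one of the two terms of $E$ dominates on each vertical side.

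So the number $M$ of solutions of $E(\zeta)=t$ in $\Sigma$, counted with multiplicity, is constant for $|t|<6r$. Jensen's formula gives $M\le Cr$. Define

$$G(t,z)=\prod_{\zeta\in\Sigma:\ E(\zeta)=t}\big(1-z(t+\zeta)\big).$$

The power sums of the roots are contour integrals over $\partial\Sigma$, so $G$ is holomorphic for $|t|<6r$. It satisfies $G(t,0)=1$ and $|G(t,z)|\le\Gamma(z):=(1+Cr|z|)^M$. It has two further properties when $|t|\le2r$.

(i) If $|a|=r/4$ and $e^t=e^a/(\beta a)$, then $G(t,1/a)=0$. This is because $\zeta=a-t$ is one of the roots.

(ii) If $|\operatorname{Re}t|\le1$ and $z$ is real, then $|G(t,z)|\le C(1+Cr^2z^2)^{M/2}$.

To prove (ii), note that each $a=t+\zeta$ satisfies $e^a=\beta ae^t$. Hence $c\le|a|\le Cr$ and $|\operatorname{Re}a|\le C\log r$. It follows that

$$|1-za|^2\le1+C|z|\log r+Cr^2z^2\le\Big(1+\frac{C\log^2r}{r^2}\Big)(1+Cr^2z^2).$$

Multiplying the $M\le Cr$ factors gives (ii).

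*Step 2: periodization.* Let $G_D$ be the Taylor polynomial of $G$ in $t$ of degree $D$. Cauchy's estimates on $|t|=4r$ give

$$|G-G_D|\le2^{-D}\Gamma\quad(|t|\le2r),\qquad|G_D|\le2\Gamma\,\Big(\frac{|t|}{2r}\Big)^D\quad(|t|\ge2r). \tag{14}$$

Let $\chi(t)=\big(\sinh(t/r)/(t/r)\big)^{2D}$. For complex $w$ we have $|\sinh w/w|\le e^{(\operatorname{Re}w)^2/6}$ and $|\sinh w|\le\cosh(\operatorname{Re}w)$. So for $|\operatorname{Re}t|\le r/2$,

$$|\chi(t)|\le e^{r(\operatorname{Re}t)^2/3}\le e^{D/12},\qquad|\chi(t)|\le3^{-D}(2r/|t|)^{2D}. \tag{15}$$

Write $t_j=t+2\pi ij$ and set

$$Q(t,z)=\sum_{j\in\mathbb Z}\chi(t_j)\,G_D(t_j,z).$$

As a function of $t$, the product $\chi G_D$ is entire of exponential type at most $J$, and it is $O(|t|^{-D})$ in vertical strips. By the Paley–Wiener theorem and Poisson summation, $Q$ is a Laurent polynomial in $e^t$ with exponents in $[-J,J]$. Its degree in $z$ is at most $M$. By (14) and (15),

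$$Q(t,z)=\sum_{j:\ |t_j|\le2r}\chi(t_j)\,G(t_j,z)+O\big(\Gamma(z)e^{-D/2}\big)\qquad(|\operatorname{Re}t|\le r/2). \tag{16}$$

Taking $t$ imaginary and $|z|=1$ shows that the coefficients of $Q$ are at most $e^{Cr^2}$. Also $Q(0,0)=\sum_j\chi(2\pi ij)\ge1$, since $\chi(0)=1$ and $\chi\ge0$ on the imaginary axis.

Now let $t\in[-1,1]$ and $j\ne0$, with $|t_j|\le2r$. Write $t_j/r=\sigma+i\tau$, so that $|\tau|\le2$ and $|\sigma|\le|\tau|/(2\pi)$. Using (3),

$$\Big|\frac{\sinh(\sigma+i\tau)}{\sigma+i\tau}\Big|^2=\frac{\sinh^2\sigma+\sin^2\tau}{\sigma^2+\tau^2}\le1+\frac{\sigma^4-\tau^4/7}{\sigma^2+\tau^2}\le1-c\tau^2 .$$

Hence $|\chi(t_j)|\le e^{-crj^2}$. Combining this with (ii), (15) and (16) gives

$$|Q(t,z)|\le Ce^{rt^2/3}(1+Cr^2z^2)^{M/2}\qquad(t,z\in[-1,1]). \tag{17}$$

Clear denominators by setting

$$p_0(x)=(x_1/v_1)^{J+M}(x_2/v_2)^J\,Q(t,z).$$

This is a form of degree $2J+M$, with $p_0(v)\ge1$ and $|p_0|\le e^{Cr^2}$ on $\mathbb S$.

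Consider the entire function $\Phi(a)=e^{-Ja}p_0(1,a,e^a)$. On the circle $|a|=r/4$ we have $|\operatorname{Re}t|\le r/2$, and the sum in (16) vanishes by (i). The maximum principle gives

$$|\Phi(a)|\le(Cr)^{Cr^2}e^{-D/2}\le e^{-D/3}\qquad(|a|\le r/4). \tag{18}$$

*Step 3: gaining the logarithm.* We cancel the first Taylor coefficients of $\Phi$ with a very small correction, using Hermite's contour integral. Let $s=\lfloor\gamma r^2\rfloor$ and $N=rs$, for a small constant $\gamma\in(0,1)$. Put

$$W(w)=\prod_{j=1}^s(w-j)^r,\qquad\Lambda(w)=\sum_{l=0}^{N-1}\Phi^{(l)}(0)\,w^{-l-1},$$

and let $T$ be the polynomial part of $W\Lambda$.

By (18), $|\Phi^{(l)}(0)|\le(4s)^le^{-D/3}$ for $l<N$. So $|W\Lambda|\le(9s)^Ne^{-D/3}$ on $|w|=8s$. Cauchy's formula then gives $|T|\le2(9s)^Ne^{-D/3}$ for $|w|\le4s$.

On each circle $|w-j|=1/2$ with $1\le j\le s$,

$$|W|\ge\big(2^{-s}(j-1)!\,(s-j)!\big)^r\ge(cs)^N .$$

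On $|w|=4s$ we have $|W|\ge(3s)^N$. Hence $|T/W|\le C^Ne^{-D/3}$ on all these circles. By the residue theorem,

$$\Psi(a):=\frac1{2\pi i}\oint_{|w|=4s}e^{wa}\,\frac{T(w)}{W(w)}\,dw=\sum_{j=1}^s\sum_{l=0}^{r-1}c_{lj}\,a^le^{ja}.$$

The small circles bound the $c_{lj}$, and the large circle bounds $\Psi$. Both $\sum|c_{lj}|$ and $\sup_{|a|\le r/4}|\Psi|$ are at most $C^Ne^{-D/3}$. This is at most $e^{-D/4}$ if $\gamma$ is small.

At infinity $T/W=\Lambda+O(w^{-N-1})$, so $\Phi-\Psi$ vanishes to order at least $N$ at 0. The Schwarz lemma gives $|\Phi-\Psi|\le(C/r)^N$ on $\mathcal A$. Define the form

$$p_1(x)=p_0(x)-\sum_{j,l}c_{lj}\,x_0^{J+M-l-j}x_1^l\,x_2^{J+j}.$$

All exponents are nonnegative, because $r+s\le J$. We have $|p_1-p_0|\le e^{-D/4}$ on $\mathbb S$. Since $p_1(1,a,e^a)=e^{Ja}(\Phi(a)-\Psi(a))$, we also have $|p_1|\le\exp(-cr^3\log r)$ on the dose curve.

*Step 4: localization.* It remains to remove the last factor in (17). For odd $q\ge3$, let $d(x)=T_q(x)/(qx)$, where $T_q$ is the Chebyshev polynomial of the first kind. This is an even polynomial with $|d(0)|=1$. We have

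$$\frac{q^2}{\sin^2q\psi}=\sum_{j=0}^{q-1}\frac1{\sin^2(\psi+j\pi/q)}\ge\frac1{\sin^2\psi}+\frac{q^2}{\pi^2},$$

because at least two of the $q$ arguments lie within $\pi/q$ of $\pi\mathbb Z$. Setting $x=\sin\psi$ gives $d(x)^2\le(1+q^2x^2/\pi^2)^{-1}$ on $[-1,1]$.

Take $q$ of order $r$ with a large enough constant. Let $p_2$ be the form that equals $p_1(x)\,d(x_0)^M$ on $\mathbb S$, obtained by multiplying the terms of $d(x_0)^M$ by powers of $|x|^2$. It has degree $O(r^2)$, with $|p_2(v)|\ge1/2$ and $|p_2|\le|p_1|$ on $\mathbb S$. By (17), on a fixed neighbourhood of $v$ in $\mathbb S$,

$$|p_2(x)|\le C\,(x_1/v_1)^{J+M}(x_2/v_2)^J\,e^{rt^2/3}.$$

The correction from Step 3 is absorbed here, since the right side is at least $e^{-Cr^2}$. Apart from the constant $C$, the logarithm of the right side vanishes at $v$ and has first and second derivatives $O(r^2)$. Lemma 2 therefore applies to $p_2/p_2(v)$ with $R=r^2$, which proves the lemma. ∎
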